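# Limits of Alternating between Disjoint Solutions for Non-Monotone Submodular Maximization under Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternate threshold algorithm AST of Tran et al. (2024) has factor $7+\epsilon$ for non-monotone submodular maximization under a knapsack constraint, with $O(\log n)$ adaptivity. It extends two disjoint candidate solutions in a constant number of turns. We determine how far this strategy can be improved.

Our lower bound covers every deterministic algorithm that grows any number of disjoint candidates by any rule, queries only sets with at most one unused element, and finally adds $O(1)$ elements to a prefix of a candidate. Let $k$ be the largest size of a feasible set. With $\xi\ln k$ turns, the optimal factor on unit costs tends to exactly $2+2e^{1/\xi}$. If the algorithm may also use a black-box 2-approximate unconstrained routine on sets of sufficiently small cost, as AST does, then $o(\log k)$ turns cannot beat factor 6. This is tight: a variant of AST has factor $6+\epsilon$ for arbitrary costs, with $O(\log n)$ adaptivity and $\tilde O(nk)$ queries.

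## 1 Introduction

Data summarization, revenue maximization and weighted cut problems often lead to Submodular Maximization under a Knapsack constraint (SMK). An instance consists of a ground set $V$ of size $n$, a non-negative submodular function $f$ that need not be monotone, positive costs $c(e)$, and a budget $B$. The goal is to maximize $f(S)$ subject to $c(S)\le B$.

On large instances one wants low *adaptivity*, that is, few sequential rounds of parallel queries [Balkanski and Singer, 2018]. To our knowledge, the best published factor with $O(\log n)$ rounds is $7+\epsilon$, obtained by AST [Tran et al., 2024]. This algorithm passes control back and forth between two disjoint candidates. Each turn is one call of a threshold routine and costs $O(\log n)$ rounds, so AST takes only a constant number of turns.

Sequential algorithms with disjoint candidates reach factor $4+\epsilon$ [Liu and Zhang, 2026]. This suggests the question: *How much of the gap between 7 and 4 is forced by the small number of turns, and can more candidates or a better schedule close it?*

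| Turns | Unconstrained routine | Lower bound | Upper bound |
|---|---|---|---|
| $o(\log k)$ | factor 2, on cheap sets | **6** | **6** (any costs) |
| $\xi\ln k$ | none | $\mathbf{2+2e^{1/\xi}}$ | $\mathbf{2+2e^{1/\xi}}$ (unit costs) |
| $\xi\ln k$ | factor 2, on cheap sets | $4+2\tanh\frac1{2\xi}$ | $\min\{6,2+2e^{1/\xi}\}$ (unit costs) |

*Table 1: Factors of deterministic alternating algorithms (Definition 1), up to an arbitrarily small constant, for large $k$. A cheap set costs a sufficiently small constant fraction of $B$. Bold entries match.*

**Our contributions.**

- We prove all lower bounds of Table 1 with one adversary (Theorem 4.1). In the two tight rows, two candidates are as good as any number. Factor $4+\epsilon$ requires $\Omega(\epsilon^{-1}\log k)$ turns.
- We give the matching algorithms (Theorems 5.1 and 5.2). One of them, AST⁺, improves $7+\epsilon$ to $6+\epsilon$ with the adaptivity and query complexity of AST.
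- We give an instance on which AST and AST⁺ do not beat 6 even with their actual randomized subroutine, whenever their estimate of the optimum is as accurate as their analyses assume (Theorem 6.1).

The lower bound concerns a class of algorithms, not all parallel algorithms. It applies to every deterministic schedule that uses its threshold routine only through the usual guarantees. It does not cover random subsampling, overlapping candidates, or other uses of the unconstrained routine.

**New technical approach.** Our adversary makes all unused elements look identical, so choosing among them gives no advantage. Some inserted elements cancel future gains for the candidate that receives them. A short inequality shows how to divide this cancellation among arbitrarily many candidates while shrinking the marginal gains by only a factor $\lambda$ per turn. A potential argument keeps the candidates balanced. The gains can shrink by a factor of about $k$ in total, which gives $\lambda\approx k^{1/\Delta}$ for $\Delta$ turns.

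## 2 Related Works

For parallel SMK, Ene et al. [2019] obtained factor $e+\epsilon$ in $O(\log^2 n)$ rounds. With $O(\log n)$ rounds, the factor went from $9.465+\epsilon$ [Amanatidis et al., 2021] to $8+\epsilon$ [Cui et al., 2023] and $7+\epsilon$ [Tran et al., 2024]. Without a limit on rounds, polynomially many queries give a factor below 2.16 [Aggarwal and Du, 2026]. General oracle hardness therefore cannot explain factors between 4 and 7.

Disjoint candidates were built one after another by Gupta et al. [2010], and simultaneously by Kuhnle [2019], Han et al. [2020] and Feldman et al. [2020]. Liu and Zhang [2026] reach $4+\epsilon$ for SMK by guessing a residual budget in separate runs. Our upper bounds follow the charging arguments of these works and the two-phase design of AST. Under a cardinality constraint, factors near $e$ are possible with random choices [Buchbinder et al., 2014] or overlapping candidates [Chen et al., 2025], so some restriction in our model is necessary.

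The closest lower bounds concern factor 4. Sun et al. [2022] give a tight example for Twin Greedy. Buchbinder et al. [2015] prove that online algorithms without preemption cannot beat 4. We borrow from these examples the device of an element that cancels the value of others. Our query restriction resembles the all-subsets queries of Huang and Borodin [2013], and our balancing argument is Blackwell's [1956] approachability argument. We know of no earlier bound that depends on the number of turns.

## 3 Preliminaries

We assume $f(\emptyset)=0$ and $c(e)\le B$ for all $e$. Let $O$ be an optimal solution, and assume $\mathsf{OPT}=f(O)>0$. Write $f(T|S)=f(S\cup T)-f(S)$ and $x^+=\max\{x,0\}$. The *density* of $e$ for $S$ is $f(e|S)/c(e)$.

**Definition 1 (Alternating algorithm).** An alternating algorithm is deterministic and receives an estimate $v\in[\mathsf{OPT}/2,\mathsf{OPT}]$. It maintains any number of ordered, pairwise disjoint, feasible candidates $S_1,S_2,\dots$, all initially empty. An element in no candidate is *unused*.

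A *step* appends an unused element to one candidate. Between steps, the algorithm may query any number of sets that each contain at most one unused element. A *turn* is a maximal run of steps on the same candidate.

Given parameters $d\in\mathbb N$, $\gamma>0$ and $\rho\in[1,\infty]$, the *score* of a run is
$$\max\Big\{\max_{P,D} f(P\cup D),\ \ \frac1\rho\max_{c(T)\le\gamma B}f(T)\Big\}.$$
Here $P$ is a possibly empty prefix of a candidate, $|D|\le d$, and $P\cup D$ is feasible. The *factor* is the worst-case ratio of $\mathsf{OPT}$ to the score.

The first term grants perfect boosting by $d$ elements. The second grants what a $\rho$-approximate unconstrained routine guarantees on the best cheap set. The value $\rho=\infty$ means that there is no such routine.

We use two subproblems.

**Unconstrained Submodular Maximization (UnSubMax).** For constant $\epsilon$, factor $2+\epsilon$ in expectation is achievable with $O(1)$ rounds and $O(n)$ queries [Chen et al., 2019]. The hard instances of Feige et al. [2011], rescaled, give the following.

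**Lemma 1 (Feige et al., 2011).** *For every $\eta>0$ and large even $m$, there is a distribution over normalized non-negative submodular functions $\varphi$ on $m$ elements with $2-\eta\le\max\varphi\le2$ and all singleton values at most $4/m$. Any algorithm with $\mathrm{poly}(m)$ queries returns a set of value at most 1 with probability $1-o(1)$.*

**Density Threshold.** A call with threshold $\theta$ extends a candidate $C$ by a batch $A$ from a pool $I$, keeping it feasible. The call is *$\zeta$-accurate* if:

- **(T1)** $f(A|C)\ge(1-\epsilon)^2\theta\, c(A)-\zeta$.
- **(T2)** $\sum_e\big(f(e|C\cup A)-\theta c(e)\big)^+\le\zeta$, summed over all $e\in I\setminus A$ that still fit into $C\cup A$.

The routine **Scan** passes once through $I$ and appends each element that fits and has density at least $\theta$. It is 0-accurate, and it even gives $f(A|C)\ge\theta c(A)$. With Scan as its threshold routine and $v$ as its estimate, AST is an alternating algorithm with $d=1$, $\gamma=\epsilon$ and $O(1)$ turns.

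The parallel routine **RandBatch** repeatedly draws a random feasible sequence of *eligible* elements, meaning those that fit and have density at least $\theta$. It appends the shortest prefix after which one of two events occurs:

1. The cost of the eligible elements has dropped by a factor $1-\epsilon$.
2. The negative marginal gains amount to at least $\epsilon$ times the eligible gains.

It stops when no element is eligible or the second event has occurred $M$ times. As in AST, we use acceptance probability 1. We apply it to the non-negative function $f(C\cup\cdot)$ with budget $B-c(C)$.

**Lemma 2 (Cui et al., 2023).** *RandBatch satisfies $\mathbb E[f(A|C)]\ge(1-\epsilon)^2\theta\,\mathbb E[c(A)]$, and it always satisfies (T2) with $\zeta=\mathsf{OPT}/(\epsilon M)$. It uses $O(\epsilon^{-1}(\log(n\chi)+M))$ rounds of $O(nk)$ queries, where $\chi$ is the largest ratio of two costs in $I$.*

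## 4 Proposed Lower Bound

We construct an instance with unit costs, $B=k$ and $n\ge k$ while the algorithm runs. Fix $\lambda\ge1$, and suppose that the algorithm is limited to $\Delta$ turns, where
$$\lambda^\Delta\le k/\ln^3k. \tag{1}$$
For $\lambda=1$ this is no restriction.

The adversary plays two *stages*, with targets
$$T_1=\min\{\rho,2+2\lambda\},\qquad T_2=4-\frac{4T_1}{2+2\lambda}.$$
Stage 1 uses $\mu=\lambda$ and Stage 2 uses $\mu=1$. In both, $R=2+2\mu$. Stage 2 is skipped if $T_2=0$. The optimum will be about $\alpha=T_1+T_2$, and each candidate will have value at most about
$$\frac{T_1}{2+2\lambda}+\frac{T_2}4=1. \tag{2}$$
Stage 1 hides value in a cheap set, and Stage 2 spreads value over many elements.

Fix a small constant $h\in(0,1/2)$ and put
$$J=\lceil\alpha/h\rceil+2,\qquad q=\frac h{1+\lambda},\qquad \Lambda=(\alpha+2)q^{-J},\qquad w=\frac1{\ln^2k}.$$
We take $k$ large, so that in particular $w\le h$. The estimate given to the algorithm is $v=3\alpha/4$.

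**Pieces.** Name the elements $e_1,e_2,\dots,e_n$ in order of insertion, with those never inserted last. Let $E(s,t]=\{e_i:s<i\le t\}$. For $0\le\sigma\le\tau$ define
$$g_{\sigma,\tau}(S)=|S\cap E(0,\sigma]|+\mathbf 1[e_\sigma\notin S]\Big(|S\cap E(\sigma,\tau]|+\min\{1,|S\cap E(\tau,n]|\}\Big),$$
where the indicator equals 1 if $\sigma=0$.

The expression in large parentheses is non-negative, monotone, submodular and independent of $e_\sigma$. Its product with the indicator is therefore submodular. So $g_{\sigma,\tau}$ is normalized, non-negative and submodular.

The objective $f$ is a weighted sum of such functions, called *pieces*, of total weight $w$. The adversary starts with one open, unassigned piece. After step $t$ it may do the following to open pieces:

- *Split* a piece into two with the same status and the same total weight.
- *Assign* an unassigned piece by setting $\sigma=t$. The piece then *belongs* to the candidate that received $e_t$, and step $t$ is *marked*.
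- *Close* a piece by setting $\tau=t$.

A piece that is never assigned has $\sigma=0$.

**Lemma 3.** *After step $t$, the value of every set with at most one unused element is determined by the moves made so far.*

*Proof.* Let $S$ be such a set. For a closed piece, both labels are known and the unused element lies in $E(\tau,n]$.

An open assigned piece will have $\tau>t$. The unused element counts once whether it comes before or after $\tau$. So the piece has value $|S\cap E(0,\sigma]|+\mathbf 1[e_\sigma\notin S]\,|S\setminus E(0,\sigma]|$.

An open unassigned piece will have $\tau>t$, and either $\sigma=0$ or $\sigma>t$. In both cases its value is $|S|$. ∎

Thus the adversary can answer all queries consistently with the final $f$. The next lemma tells it how to divide the open weight. Its proof is in the Appendix.

**Lemma 4.** *Let $\mu\ge1$ and $R=2+2\mu$. Let $\pi_1,\pi_2,\dots\ge0$ have finite support and sum at most 1. There are shares $b_0,b_1,\dots\ge0$ with sum 1 such that, for every $j\ge1$,*
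$$R\,\pi_j(1-b_j)\le1+(\mu-1)(b_0+b_j),$$
*and $b_j>0$ only if $\pi_j>1/R$.*

**Configurations.** Each stage is divided into *phases*, and the shares are fixed within a phase. The open pieces lie in piles whose weights depend on a *level* $L$. After a step on $S_j$, the configuration is as follows.

| Pile | Weight | Contents |
|---|---|---|
| stock | $hL$ | unassigned |
| common | $b_0L$ | unassigned |
| pile $i\ne j$ | $b_iL$ | unassigned or belonging to $S_i$ |
| pile $j$ | $(\mu b_j+(\mu-1)b_0)L$ | belonging to $S_j$ |

We use the following notation for step $t$ on $S_j$.

- $W_t=\big(1+h+(\mu-1)(b_0+b_j)\big)L$ is the total open weight.
- $G_t=(1+h-b_j)L$ is the open weight that does not belong to $S_j$.
- $\nu=1/R+h$, which is less than 1.
- $y_i$ is the sum of $G_t$ over the steps on $S_i$, minus $\nu$ times the sum of all $W_t$. Both sums run over the steps made so far in the current stage.

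**Algorithm 1: The adversary's reaction to step $t$ on $S_j$.**

1. If $t$ begins a phase:
   - Let $\pi_i=y_i^+/\sum_l y_l^+$, or $\pi=0$ if no $y_l$ is positive. Take the shares from Lemma 4.
   - Set $L\leftarrow w/(1+\lambda)$ in the very first phase, $L\leftarrow\Lambda/k$ in the first phase of Stage 2, and $L\leftarrow qL$ otherwise.
   - Build the configuration out of the stock, which initially holds all the weight. Close everything else.
2. Otherwise, if step $t-1$ was on another candidate, set $L\leftarrow L/\mu$. Move weight $(\mu-1)b_0L$ from the common pile to pile $j$, and close the surplus in all other piles.
3. Assign all unassigned pieces in pile $j$.
4. End the phase if the sum of $W_t$ over the phase has reached $h$. End both the phase and the stage if the sum over the stage has reached its target.

When the last stage ends, at step $N$, all open pieces are closed with $\tau=N$. If the algorithm stops earlier, the adversary makes the remaining steps itself on a fresh candidate. Either way, the current candidate changes at most $\Delta$ times.

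**Lemma 5.** *All moves of Algorithm 1 are possible. Moreover, $N\le k$, there are $O(\log k)$ marked steps, and $W_t\le2\Lambda/k$ in Stage 2.*

*Proof.* There are at most $J$ phases. A configuration at level $L$ weighs at most $(\mu+h)L\le(1+\lambda)L$. Hence the initial weight pays for the first configuration, and a stock of weight $hL$ pays for any configuration of level at most $qL$.

In Line 2, the old level is $\mu L$. Pile $j$ had weight $\mu b_jL$ and the common pile had weight $\mu b_0L$, so both get exactly their required weights. Every other pile has at least its required weight.

By (1), throughout Stage 1,
$$L\ge wq^J\lambda^{-\Delta}\ge q^J\,\frac{\ln k}k.$$
For large $k$ this gives $qL\ge\Lambda/k$, so Stage 2 can start. In Stage 2 we have $(\alpha+2)/k\le L\le\Lambda/k$, and therefore $W_t\le2\Lambda/k$.

In both stages $W_t\ge L\ge(\alpha+2)/k$. Since $W_t\le w$, the sum of all $W_t$ is at most $\alpha+2w$. Thus the stages end before $k$ elements have been used.

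If $\mu>1$, only the first step of a phase or of a turn can be marked, and (1) gives $\Delta\le\log_\lambda k$. If $\mu=1$, the piles do not change during a phase. At most three candidates then have a positive share, so the phase has at most three marked steps. ∎

**Lemma 6.** *For every candidate $S_j$, the sum of $G_t$ over its steps $t\le N$ is at most $1+O(\sqrt h)+o(1)$. The hidden constant depends only on $\alpha$.*

*Proof.* Fix a stage with target $T$, and let $\Phi=\sum_j(y_j^+)^2$. Consider one phase. Let $u$ be the sum of $W_t$ over the phase, and let $u_j$ be the sum of $G_t$ over its steps on $S_j$. Then $\sum_ju_j\le u\le2h$, and the phase changes $y_j$ by $u_j-\nu u$.

By Lemma 4, each step on $S_j$ satisfies
$$\pi_jG_t\le\pi_j(1-b_j)L+hL\le\nu W_t.$$
Summing gives $\sum_j\pi_ju_j\le\nu u$. Hence, for the values $y_j$ at the start of the phase,
$$\sum_jy_j^+(u_j-\nu u)\le0. \tag{3}$$

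If $y_j\le0$, its term in $\Phi$ becomes at most $u_j^2$. If $y_j>0$, its term grows by at most $2y_j(u_j-\nu u)+u_j^2+\nu^2u^2$. Since $G_t\le W_t$, at most $1/\nu$ of the $y_j$ are positive. By (3), $\Phi$ therefore grows by at most
$$\sum_ju_j^2+\nu u^2\le2u^2\le4hu.$$

At the end of the stage, $\Phi\le4h(T+w)$. So the stage contributes at most $(1/R+h)(T+w)+2\sqrt{h(T+w)}$ to the sum for $S_j$. Add the two stages and apply (2). ∎

We now combine the lemmas.

**Theorem 4.1.** *Fix $\lambda\ge1$, $\rho\in[1,\infty]$, $d\in\mathbb N$ and $\eta>0$. There is $\gamma>0$ such that the following holds for all large $k$ and all $n\ge k$. Every alternating algorithm whose number of turns satisfies (1) has factor at least*
$$4+\min\{\rho,\,2+2\lambda\}\cdot\frac{\lambda-1}{\lambda+1}-\eta$$
*on instances with $n$ elements, unit costs and budget $k$.*

*Proof.* The displayed quantity equals $\alpha-\eta$. Set $\gamma=h/\Lambda$.

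*The optimum.* Let $Q$ consist of the elements $e_t$ with $t\le N$ unmarked. It is feasible by Lemma 5. It contains no $e_\sigma$, so $g_{\sigma,\tau}(Q)\ge|Q\cap E(0,\tau]|$ for every piece. Every piece counted in $W_t$ has $\tau\ge t$. Hence
$$f(Q)\ge\sum_{e_t\in Q}W_t\ge\alpha-O(w\log k)=\alpha-o(1).$$

For any set $S$,
$$g_{\sigma,\tau}(S)\le|\{t<\tau:e_t\in S\}|+2. \tag{4}$$
A piece with $\tau>t$ is counted in $W_t$, so
$$f(S)\le\sum_{t\le N:\ e_t\in S}W_t+2w. \tag{5}$$
Thus $\mathsf{OPT}=\alpha\pm o(1)$, and the estimate $v$ is valid.

*Cheap sets.* Let $|S|\le\gamma k$. In (5), Stage 1 contributes at most $T_1+w$, and Stage 2 contributes at most $\gamma k\cdot2\Lambda/k=2h$. Since $T_1\le\rho$, the second term of the score is at most $1+2h+o(1)$.

*Boosted prefixes.* Let $P$ be a prefix of $S_j$. A piece that never belongs to $S_j$ is counted in $G_t$ for all steps $t<\tau$ on $S_j$, and we bound it by (4).

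Now take a piece that belongs to $S_j$. Either $e_\sigma\in P$, or all of $P$ precedes $e_\sigma$. In both cases its value is $|P\cap E(0,\sigma]|$. This piece is counted in $G_t$ for all $t<\sigma$. Therefore
$$f(P)\le\sum_{t\le N:\ e_t\in S_j}G_t+2w\le1+O(\sqrt h)+o(1)$$
by Lemma 6. Every singleton has value at most $w$, so boosting adds at most $dw=o(1)$.

The score is thus at most $1+O(\sqrt h)+o(1)$. Choosing $h$ small completes the proof. ∎

For finite $\rho$ and $\Delta=o(\log k)$, we may take $\lambda$ arbitrarily large, and the bound tends to $4+\rho$. For $\Delta=\xi\ln k$, we may take any $\lambda\in[1,e^{1/\xi})$. The bound then tends to $2+2e^{1/\xi}$ for $\rho=\infty$, and to $4+2\tanh\frac1{2\xi}$ for $\rho=2$. These are the lower bounds of Table 1.

## 5 Proposed Algorithms

Both matching algorithms use the following procedure. It is the main loop of AST with a slightly larger boosting step. Throughout, $\epsilon\le1/30$ is a positive constant.

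**Algorithm 2: $\mathsf{ALT}(I;\theta_1>\dots>\theta_m)$.**

1. Set $X,Y\leftarrow\emptyset$.
2. For $i=1,\dots,m$, make a call with threshold $\theta_i$, on $X$ if $i$ is odd and on $Y$ otherwise. Remove the batch from $I$, and give each of its elements the *price* $p(e)=\theta_ic(e)$.
3. Let $H$ be the $\lceil1/\epsilon\rceil$ elements of $X\cup Y$ with the highest prices, or all of them if there are fewer.
4. Return the best feasible set $P\cup H'\cup D$, where $P$ is a possibly empty prefix of $X$ or $Y$, $H'\subseteq H$, and $|D|\le1$.

Line 4 takes one round and $O(nk)$ queries. We use the following notation.

- $F$ is the value returned, and $X_i,Y_i$ are the candidates after call $i$.
- $Q$ is a non-empty feasible subset of the initial pool with $Q\cap X_1=\emptyset$, and $r$ is its costliest element.
- $K=(Q\cap H)\cup\{r\}$, $Z=Q\setminus K$ and $\beta=B-c(K)$. Note that $c(Z)\le\beta$.
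- A candidate *overflows* in the call in which its cost first exceeds $\beta$.

**Lemma 7.** *Suppose that $m\ge2$, all calls satisfy (T2), and $\theta_{i-1}\le\kappa\theta_i$ for all $i\ge2$. Suppose also that every overflow occurs in a call $i\ge3$ with $\theta_{i-2}\le\kappa\theta_i$. Then*
$$f(Q)\le2F+\kappa(1+\epsilon)\,p(X\cup Y)+2\theta_{m-1}B+m\zeta.$$

*Proof.* Let $X'$ be the longest prefix of $X$ of cost at most $\beta$. Let $a$ be the threshold at which $X$ overflows, with $a=0$ if it never does. Define $Y'$ and $a'$ likewise. Let $\theta^X(e)$ be the threshold at which $e$ joined $X$, or 0 if $e\notin X$, and define $\theta^Y(e)$ likewise.

The sets $X'\cup K$ and $Y'\cup K$ are considered in Line 4. Since $X'$ and $Y'$ are disjoint and $f\ge0$,
$$f(Q)\le f(Q\cup X')+f(Q\cup Y')\le2F+\sum_{e\in Z\setminus X'}f(e|X')+\sum_{e\in Z\setminus Y'}f(e|Y').$$

Fix $e\in Z\setminus X'$. Let $i$ be the last odd call after which $X_i\subseteq X'$ and $e$ is still in the pool. Call 1 qualifies, so $i$ exists. The element fits into $X_i$, because $c(X_i)+c(e)\le\beta+c(r)\le B$. Thus $f(e|X')$ is at most $\theta_ic(e)$ plus the term of $e$ in (T2) for call $i$.

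By the choice of $i$, either $i\ge m-1$, or $Y$ takes $e$ in call $i+1$, or $X$ overflows in call $i+2$. Hence
$$\theta_i\le\theta_{m-1}+\kappa\max\{a,\theta^Y(e)\}.$$
The same argument applies to $Y'$, starting from call 2. So $f(Q)\le2F+\kappa\Sigma+2\theta_{m-1}B+m\zeta$, where
$$\Sigma=\sum_{e\in Z\setminus X'}c(e)\max\{a,\theta^Y(e)\}+\sum_{e\in Z\setminus Y'}c(e)\max\{a',\theta^X(e)\}.$$

Write $\Sigma=\int_0^\infty s(z)\,dz$, where $s(z)$ is the total cost of the terms whose maximum is at least $z$. Let $X[z]=\{e:\theta^X(e)\ge z\}$, and define $Y[z]$ likewise. Then
$$p(X\cup Y)=\int_0^\infty\big(c(X[z])+c(Y[z])\big)\,dz.$$
By symmetry, assume $a\ge a'$.

**Case 1: $z>a$.** Directly, $s(z)\le c(X[z])+c(Y[z])$.

**Case 2: $0<z\le a'$.** Both $X[z]$ and $Y[z]$ cost more than $\beta$, and $s(z)\le2c(Z)\le2\beta$. The same bound follows.

**Case 3: $a'<z\le a$.** Let $x$ be the element following $X'$. Then $X'\cup\{x\}\subseteq X[z]$ and $c(Z)<c(X'\cup\{x\})$. Therefore
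$$s(z)=c(Z)+c\big((Z\cap X[z])\setminus X'\big)\le c(X[z])+c(Z\cap\{x\}).$$

The last term integrates to at most $p(x)$, and it is present only if $x\in Z$. In that case $x\notin H$, so $p(x)\le\epsilon\,p(X\cup Y)$. Hence $\Sigma\le(1+\epsilon)\,p(X\cup Y)$. ∎

**Theorem 5.1.** *Fix $\lambda>1$. For unit costs and large $k$, there is an alternating algorithm with two candidates, $\log_\lambda k+O(1)$ turns, $d=\lceil1/\epsilon\rceil+1$ and $\rho=\infty$ whose factor is at most $(2+2\lambda(1+\epsilon))/(1-2\epsilon)$.*

*Proof.* Run $\mathsf{ALT}$ on $V$ with Scan. Set $\theta_1=3v$. Let $\theta_{i+1}=\theta_i/\lambda$ if $\theta_i>4\lambda^2v/k$, and $\theta_{i+1}=\theta_i/\sqrt\lambda$ otherwise. Stop at the first $m$ with $\theta_{m-1}\le\epsilon v/k$. Then $m=\log_\lambda k+O(1)$.

Since $\theta_1>\mathsf{OPT}$, we have $X_1=\emptyset$ and may take $Q=O$. For large $k$ we have $\beta\ge k/2$. A candidate that overflows in call $i$ therefore has more than $k/2$ elements, each of which added at least $\theta_i$ to its value. This gives $\theta_i\le2\mathsf{OPT}/k\le4v/k$.

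For large $k$ it follows that $i\ge3$ and that the two preceding threshold ratios are both $\sqrt\lambda$. So Lemma 7 applies with $\kappa=\lambda$ and $\zeta=0$. Scan gives $p(X),p(Y)\le F$, and hence
$$\mathsf{OPT}\le2F+2\lambda(1+\epsilon)F+2\epsilon\,\mathsf{OPT}.\qquad∎$$

Taking $\lambda$ slightly above $e^{1/\xi}$ gives the second row of Table 1. We turn to arbitrary costs and a constant number of turns.

**Algorithm 3: AST⁺.**

1. Compute an estimate $v\in[\mathsf{OPT}/10,\mathsf{OPT}]$. Set $V_0=\{e:c(e)\le\epsilon B/n\}$.
2. Set $\Gamma=10v/(\epsilon B)$ and $\theta_i=\Gamma(1-\epsilon)^i$. Let $m$ be the least integer with $(1-\epsilon)^{m-1}\le\epsilon^2/10$.
3. Run $\mathsf{ALT}(V\setminus V_0;\theta_1,\dots,\theta_m)$.
4. If $V_0\cup X_1$ is feasible, run UnSubMax on it.
5. Return the better of the two results.

For Line 1 we use the algorithm of Cui et al. [2023]. Its expected value is at least $\mathsf{OPT}/9$, and it takes $O(\log n)$ rounds and $\tilde O(nk)$ queries. A run has value at least $\mathsf{OPT}/10$ with probability at least $1/90$. So the best of $O(\log(1/\epsilon))$ parallel runs gives a valid $v$ with probability at least $1-\epsilon$.

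For each threshold call we run RandBatch with $M=\lceil m/\epsilon^2\rceil$, and put $\zeta=\mathsf{OPT}/(\epsilon M)$. The quantity $f(A|C)-(1-\epsilon)^2\theta c(A)$ has non-negative mean and is at most $\mathsf{OPT}$. It is therefore at least $-\zeta$ with probability at least $1/(1+\epsilon M)$. We run $\lceil(1+\epsilon M)\ln(m/\epsilon)\rceil$ copies in parallel and keep the one that maximizes this quantity. With probability at least $1-\epsilon$, all calls are then $\zeta$-accurate. Note that $m\zeta\le\epsilon\,\mathsf{OPT}$.

**Theorem 5.2.** *AST⁺ has $O(\log n)$ adaptivity and $\tilde O(nk)$ query complexity, and it returns a feasible set $S$ with $\mathbb E[f(S)]\ge(1/6-O(\epsilon))\mathsf{OPT}$. With Scan and a given estimate, it is an alternating algorithm with $O(\epsilon^{-1}\log(1/\epsilon))$ turns, $d=\lceil1/\epsilon\rceil+1$ and $\gamma=3\epsilon$. For fixed finite $\rho$, its factor tends to at most $4+\rho$ as $\epsilon\to0$.*

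*Proof.* The complexity follows from Lemma 2, since $m$ and $M$ are constants and $\chi\le n/\epsilon$.

Condition on a valid estimate and accurate calls. Then $\Gamma\ge\mathsf{OPT}/(\epsilon B)$ and $\theta_{m-1}B\le\epsilon\,\mathsf{OPT}$. Summing (T1) gives
$$p(X),\,p(Y)\le\frac{F+\epsilon\,\mathsf{OPT}}{(1-\epsilon)^2}\le F+O(\epsilon)\mathsf{OPT}. \tag{6}$$
The first call gives $c(X_1)\le(1+\epsilon)\epsilon B/(1-\epsilon)^3\le2\epsilon B$. So $c(V_0\cup X_1)\le3\epsilon B$, and Line 4 is executed.

Let $Q=O\setminus(V_0\cup X_1)$. We claim that
$$f(Q)\le4F+O(\epsilon)\mathsf{OPT}. \tag{7}$$
We may assume that $Q$ is non-empty.

**Case 1: no overflow occurs in calls 1 and 2.** Apply Lemma 7 with $\kappa=(1-\epsilon)^{-2}$, and then (6).

**Case 2: an overflow occurs in call 1 or 2.** Then $\beta<\max\{c(X_1),c(Y_2)\}$, so (6) gives $\theta_1\beta\le F+O(\epsilon)\mathsf{OPT}$.

Let $j$ be the first index with $\theta_{j-1}\le\theta_1/2$. We have $3\le j\le m$ and $\theta_j>(1-\epsilon)^3\Gamma/2$. By (6),
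$$c(X_j),\,c(Y_j)\le\frac{2(1+\epsilon)\epsilon B}{(1-\epsilon)^5}\le3\epsilon B.$$
Hence $c(Z)\le\beta\le3\epsilon B$, and every element of $Z$ fits into both candidates up to call $j$.

For $e\in Z$, we bound $f(e|X_j)+f(e|Y_j)$ apart from its terms in (T2). If $e$ was taken in a call $i$ with $2\le i\le j$, one of the two gains is zero and the other is at most $\theta_{i-1}c(e)$. Otherwise their sum is at most $(\theta_{j-1}+\theta_j)c(e)$. Both bounds are at most $\theta_1c(e)$. Therefore
$$f(Z)\le f(Z\cup X_j)+f(Z\cup Y_j)\le2F+\theta_1\beta+m\zeta\le3F+O(\epsilon)\mathsf{OPT}.$$
Also $f(K)\le F$, using the empty prefix. Since $f(Q)\le f(K)+f(Z)$, (7) follows.

By submodularity and (7),
$$(1-O(\epsilon))\,\mathsf{OPT}\le\max_{T\subseteq V_0\cup X_1}f(T)+4F.$$
This proves the claim about the score. With the $(2+\epsilon)$-approximate routine, the right side is at most $6+\epsilon$ times the conditional expectation of $f(S)$. The conditioning fails with probability at most $2\epsilon$, which completes the proof. ∎

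## 6 Evaluation on a Hard Instance

Theorem 4.1 treats the subroutines as black boxes. We now check that the randomness of RandBatch does not take AST or AST⁺ below 6.

Both algorithms use thresholds $\theta_i=\Gamma(1-\epsilon)^i$ for $i\le m$. Under the estimate of the optimum that their analyses assume, these satisfy
$$\Gamma\ge\frac{\mathsf{OPT}}{7\epsilon B},\qquad\theta_{m-1}\le\frac{\epsilon\,\mathsf{OPT}}B. \tag{8}$$

**Theorem 6.1.** *Fix $\epsilon\le1/30$, $\eta>0$, and any UnSubMax routine with polynomially many queries. There is an instance on which the following holds with probability at least $1-\eta$. If (8) holds, then AST and AST⁺ return value at most $(1/6+\eta)\mathsf{OPT}$.*

*Proof.* Let $B=1$, and let $\ell$ be large and even. The ground set has four parts:

- $U$, with two elements of cost $1/(16\ell)$;
- $P_1$, with $\ell$ elements of cost $1/(4\ell)$;
- $P_2$, with $\ell$ elements of cost $1/(4\ell(1-\epsilon))$;
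- $V_0$, with $\ell$ elements of cost $\epsilon/n$.

With $\varphi$ on $V_0$ from Lemma 1, define
$$f(S)=\frac{\min\{1,|S\cap U|\}+(2-|S\cap U|)\,|S\cap(P_1\cup P_2)|}{\ell}+\varphi(S\cap V_0).$$
The product is a directed cut function, so $f$ is non-negative and submodular. All sets are feasible, and $6-\eta\le\mathsf{OPT}\le6$. We may assume $\eta\le1$. Then (8) gives $\theta_1>16$ and $\theta_{m-1}<4$. The pool is $U\cup P_1\cup P_2$.

Initially the elements of $U$ have density 16, and all others in the pool have density at most 8. In particular, $X_1=\emptyset$. The first call with threshold at most 16 takes exactly one element of $U$, because the other then has zero gain. The next threshold still exceeds 8, so the other candidate takes the second element of $U$ and nothing else.

From then on, the elements of $P_1$ and $P_2$ have densities 4 and $4(1-\epsilon)$ for both candidates. No eligible element acquires a negative gain, so RandBatch runs until none is eligible. The first call with threshold at most 4 takes exactly $P_1$. The next call gives $P_2$ to the other candidate.

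Every prefix thus has value at most $1+1/\ell$. Singletons have value at most $4/\ell$, so boosting adds $o(1)$. UnSubMax runs on $V_0$ alone. By Lemma 1 and averaging, for some fixed $\varphi$ it returns value at most 1 with probability $1-o(1)$. The output then has value at most $1+o(1)$, which proves the theorem for large $\ell$. ∎

## 7 Conclusions

For deterministic alternation with $o(\log k)$ turns and a 2-approximate unconstrained routine on cheap sets, the factor 7 of AST can be lowered to 6 and no further. Without that routine, $\xi\ln k$ turns give exactly $2+2e^{1/\xi}$ on unit costs.

We leave three points open. The bounds in the last row of Table 1 agree only as $\xi\to0$ and $\xi\to\infty$. We have not proved the upper bound $2+2e^{1/\xi}$ for arbitrary costs. We also do not know whether the one-element boosting of the original AST suffices for factor 6.

## Appendix: Missing Proof of Section 4

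**Proof of Lemma 4.** Put $D_j=R\pi_j+\mu-1$ and $s=\mu+(\mu-1)b_0$. The required inequality is equivalent to $(1-b_j)D_j\le s$.

Given $b_0\ge0$, set $b_j=1-s/D_j$ if $D_j>s$, and $b_j=0$ otherwise. The inequality then holds. Also, $b_j>0$ implies $D_j>\mu$, which means $\pi_j>1/R$.

It suffices to choose $b_0$ so that the shares sum to at most 1. Raising $b_0$ afterwards, with the other shares fixed, preserves the inequality. Let $m$ be the number of indices with $\pi_j>1/R$.

**Case 1: $m\le2$ or $\mu\le2$.** Take $b_0=0$. If $m=0$ we are done. Otherwise, the $m$ corresponding values $D_j$ sum to at most $R+m(\mu-1)$. By the Cauchy–Schwarz inequality,
$$\sum_{j\ge1}b_j\le m-\frac{\mu m^2}{R+m(\mu-1)}.$$
Since $R=2+2\mu$, the right side is at most 1 exactly when $(m-2)(m-\mu-1)\ge0$. This holds for $m\in\{1,2\}$, and for $m\ge3$ when $\mu\le2$.

**Case 2: $m\ge3$ and $\mu>2$.** Order the indices so that $\pi_1\ge\pi_2\ge\cdots$, and put $z=R\pi_3>1$. Take $b_0=(z-1)/(\mu-1)$. Then $s=\mu+z-1=D_3$, so $b_j=0$ for all $j\ge3$.

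Moreover, $D_1+D_2\le R-z+2(\mu-1)=4\mu-z$. Hence
$$b_0+b_1+b_2\le\frac{z-1}{\mu-1}+2-\frac{4(\mu+z-1)}{4\mu-z}=1-\frac{(z-2)^2+(\mu-2)z}{(\mu-1)(4\mu-z)}\le1.\qquad∎$$
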